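# Trading Belief Levels for Rules in a First-Order Logic of Limited Belief

Claude

*Autonomous unpublished manuscript*

## Abstract

Logics of limited belief measure reasoning effort in levels. We ask whether these levels can be compiled away: can better rules, written before the data are seen, replace the effort? We answer this for the one-sorted version of Schwering's logic, with queries built from its knowledge and possibility operators and data given as finite sets of ground equalities. The two operators behave in opposite ways. Positive knowledge at level $k$ compiles to unit propagation, in time polynomial in the rules, the query, and $k$. The reason is that Datalog with inequality over an infinite domain is closed under universal quantification. The levels of possibility form a strict hierarchy, even if the lower level may use other rules, introspection, and any level of knowledge. Each level of possibility simulates a stratum of negation, and on relational databases the Boolean queries of the logic are exactly those of stratified Datalog.

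## 1 Introduction

How hard a conclusion is to reach depends on how the knowledge behind it is written down. The statement

> "One junction is closed and I don't know which, but I know I can get to work"

appears to require reasoning by cases, with one case for every junction. Yet a cleverer description of the domain might give the same conclusion by forward chaining, on every road map.

Logics of *limited belief* make this issue precise. In the approach of Liu, Lakemeyer, and Levesque [2004], level 0 amounts to unit propagation, and each further level permits one case split. Schwering [2017] develops and implements a first-order version with two operators. To establish $\mathbf K_k\alpha$, the agent splits $k$ terms, each over its infinitely many values. To establish $\mathbf M_k\alpha$, that $\alpha$ is possible, it makes $k$ assumptions and then runs a simple consistency test. A special feature of this logic is that one assumption may cover a whole pattern of literals, such as $f(n)=n$ for all $n$ where this has not been refuted.

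Schwering's experiments with Sudoku and Minesweeper record which levels suffice under one encoding of each game. This raises a question: *is the level a property of the problem, or of its encoding?*

For the road example, take the rules

$$
\begin{aligned}
&\mathrm{Reach}(\mathrm{Home})\land \mathrm{closed}\neq\mathrm{Work}\land{}\\
&\forall x\forall y\,(\neg\mathrm{Reach}(x)\lor\neg\mathrm{Road}(x,y)\lor \mathrm{closed}=y\lor\mathrm{Reach}(y)),
\end{aligned}
$$

together with a database of roads. At level 0, $\mathrm{Reach}(\mathrm{Work})$ is known only if there is a direct road. At level 1, by splitting $\mathrm{closed}$, it is known exactly if every junction other than Home and Work is avoided by some route. Forward chaining cannot go through all junctions, because the database never says that its list is complete. We shall see that the split can be removed all the same.

Earlier work has determined the complexity of the quantifier-free case [Chen et al., 2018] and has designed logics with better completeness or semantic properties [Lakemeyer and Levesque, 2019; 2026]. We know of no characterisation of what belief levels can express. The closest results are propositional. Bailleux [2011] simulates the failed-literal rule by unit propagation, using a reified copy of the formula for each tested literal, and Gwynne and Kullmann [2013] study how inference effort trades against formula size. There the encoding may grow with the set of atoms. Here one finite set of rules must serve all databases, and every split has infinitely many cases.

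Our answer has two parts.

- **The levels of knowledge collapse.** Every positive query $\mathbf K_k\alpha$ compiles to level 0, independently of the data and in polynomial time when levels are written in unary. For fixed rules and $\alpha$, the price is $O(k)$ variables per clause, which is optimal. The collapse extends to agents that store their conclusions one at a time, but not to agents that store infinitely many at once.
- **The levels of possibility do not.** On relational databases, $\mathbf M_k$ expresses every Boolean query of Datalog with $k+1$ strata. Conversely, every query with possibility levels at most $k$ is first-order over such programs. We derive that each level of possibility is strictly more expressive than the one before.

Section 2 recalls the logic. Sections 3 and 4 treat knowledge and possibility, respectively. The proofs are in the appendix.

## 2 Limited Belief and Datalog

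We use the logic of Schwering [2017] with a single sort. Our queries do not mention his operators $\mathbf O$ and $\mathbf G$.

### 2.1 The Language

There is a countably infinite set of *names*. A *literal* is $t=z$ or its negation $t\neq z$, where $z$ is a variable or name, and $t$ is a variable, a name, or a function symbol applied to variables and names. A function symbol applied to names is a *primitive term*. A predicate $P(\bar z)$ abbreviates $p(\bar z)=\top$ for a fixed name $\top$. Formulas are built from literals with $\neg,\lor,\exists,\mathbf K_k,\mathbf M_k$, and the other connectives are abbreviations.

A *query* is a formula whose function symbols all lie inside modalities. It is *positive* if it contains no $\mathbf M$ and every $\mathbf K$ lies under an even number of negations.

A *rule base* $\phi$ is a proper⁺ sentence, that is, a conjunction of universally quantified clauses. The set of their ground instances is $\mathsf{gnd}(\phi)$. A *fact* is a literal $t=n$ for a primitive term $t$ and a name $n$. A *database* $D$ is a finite set of facts over a given finite set of function symbols, the *schema*. It is *relational* if all its facts have the right-hand side $\top$.

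### 2.2 The Semantics

Let $n,n'$ denote distinct names. The *valid* ground literals are $n=n$ and $n\neq n'$. A literal *subsumes* itself, and $t=n$ subsumes $t\neq n'$. The *complementary* pairs are $t=n,\ t\neq n$ and $t=n,\ t=n'$.

A clause is a finite set of literals. It is valid if it contains a valid literal, a literal and its negation, or both $t\neq n$ and $t\neq n'$. It subsumes a clause $d$ if each of its literals subsumes one of $d$.

A *setup* $s$ is a set of ground clauses, and $\hat s$ is $s$ with all valid literals added as unit clauses. We need three derived sets.

- $\mathsf{UP}(s)$ is the closure of $\hat s$ under unit propagation, which takes a clause and a unit clause $\ell$ and deletes from the former all literals complementary to $\ell$.
- $\mathsf{UP}^+(s)$ consists of the clauses that are valid or subsumed by a clause of $\mathsf{UP}(s)$.
- $\mathsf{UP}^-(s)$ consists of the non-valid $c\in\mathsf{UP}(s)$ such that $\mathsf{UP}(s)$ contains neither a proper subset of $c$ nor a clause that subsumes $c$ without being subsumed by it.

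Schwering defines $\mathsf{UP}^-$ by deleting every clause subsumed by another. Since $\{t\neq n\}$ and $\{t\neq n,\ t=n'\}$ subsume each other, ties have to be broken, and we break them by inclusion.

A setup is *obviously inconsistent* if $\mathsf{UP}(s)$ contains the empty clause. It is *potentially inconsistent* if it is obviously inconsistent, or if the literals occurring in $\mathsf{UP}^-(s)$ include a complementary pair or, for some primitive $t$, all literals $t\neq n$.

Two facts are *isomorphic* if a permutation of the names maps one to the other. A *move* extends a setup $s$ using a chosen fact $\ell$. A *single move* adds $\ell$. A *pattern move*, Schwering's $\uplus$, adds all $\ell'$ isomorphic to $\ell$ with $\neg\ell'\notin\mathsf{UP}^+(s)$.

With the recursion on levels unfolded, truth is defined as follows.

1. For a clause $c$, $s_0,s\Vdash c$ iff $c\in\mathsf{UP}^+(s)$.
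2. A disjunction that is not a clause holds iff a disjunct does. The formula $\neg(\alpha\lor\beta)$ holds iff $\neg\alpha$ and $\neg\beta$ do, $\exists x\,\alpha$ iff some instance of $\alpha$ does, $\neg\exists x\,\alpha$ iff all instances of $\neg\alpha$ do, and $\neg\neg\alpha$ iff $\alpha$ does.
3. $s_0,s\Vdash\mathbf K_k\alpha$ iff for some primitive $t_1$, for all $n_1$, …, for some primitive $t_k$, for all $n_k$, the setup $s'=s_0\cup\{t_1=n_1,\dots,t_k=n_k\}$ is obviously inconsistent or $s_0,s'\Vdash\alpha$.
4. $s_0,s\Vdash\mathbf M_k\alpha$ iff some $k$ moves lead from $s_0$ to a setup $s'$ that is not potentially inconsistent and has $s_0,s'\Vdash\alpha$.
5. A negated modality holds iff the modality fails.

Like Schwering's decision procedure, we evaluate queries in the grounding. Thus $\phi,D\Vdash\sigma$ means $\mathsf{gnd}(\phi)\cup D,\emptyset\Vdash\sigma$. A rule base and a query $\sigma(\bar x)$ together *define* a relation on names for each database, or a class of databases if $\sigma$ is closed.

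A *world* assigns names to the primitive terms. A world that satisfies $s$ also satisfies $\mathsf{UP}^+(s)$. Answering each split with the world's own value shows that it satisfies every literal known from $s$ at any level. We refer to these two properties as *soundness*.

### 2.3 Programs

A *program* is a finite set of rules $H\leftarrow B_1,\dots,B_m$. The head is an atom over an *intensional* predicate. Each $B_i$ is such an atom, a negated such atom, an equality or inequality between variables and names, or a *database atom* $f(\bar z)=z$. A database atom is true when its instance belongs to $D$. Variables range over all names.

A program has $j$ *strata* if its intensional predicates can be assigned numbers in $\{1,\dots,j\}$ so that no body predicate has a larger number than its head, and every negated one has a smaller number. As usual [Apt et al., 1988], an atom is true if it has a finite derivation, where negated atoms are looked up in the lower strata.

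Let $\mathcal S_j$ be the class of relations defined by programs with $j$ strata, and let $\mathrm{FO}(\mathcal S_j)$ be its closure under first-order definitions. Database atoms cannot be negated directly, so $\mathcal S_1$ is Datalog with inequality. Each $\mathcal S_j$ is closed under $\land$, $\lor$, and $\exists$, and complements of its members lie in $\mathcal S_{j+1}$.

## 3 Levels of Knowledge

### 3.1 The Collapse

For positive queries, the level is a matter of encoding:

**Theorem 1.** *Let $\phi$ be a rule base and $\mathbf K_k\alpha(\bar x)$ a positive query. The relation they define is in $\mathcal S_1$, and there is a rule base $\phi^*$ such that for all databases $D$ and names $\bar n$,*

$$\phi,D\Vdash\mathbf K_k\alpha(\bar n)\quad\text{iff}\quad\phi^*,D\Vdash\mathbf K_0\,\mathrm{Goal}(\bar n).$$

*It can be computed in polynomial time from $\phi$, the schema, and the query, with levels in unary. For fixed $\phi$, $\alpha$, and schema, its clauses have $O(k+1)$ variables.*

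Running unit propagation under hypotheses is easy, since the hypotheses can be carried as extra arguments. This is a first-order form of Bailleux's reification. The obstacle is the quantifier "for all $n$" in a split. Over a finite domain it cannot be removed, because adding an element and facts about it can make a universal statement false. Over the infinite domain of names it can:

**Theorem 2.** *If $R(\bar x,y)$ is in $\mathcal S_1$, then so is $\forall y\,R(\bar x,y)$.*

The idea is that a derivation for one new name $y$ works for every name that the derivation does not mention. Its own names are therefore the only cases left, and a program can check each of them at the moment it uses it.

In the road example this idea gives, after simplification,

$$
\begin{aligned}
\mathrm{Avoid}(z,\mathrm{Home})&\leftarrow\\
\mathrm{Avoid}(z,y)&\leftarrow\mathrm{Avoid}(z,x),\ \mathrm{Road}(x,y),\ y\neq z\\
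\mathrm{Safe}(\mathrm{Home})&\leftarrow\\
\mathrm{Safe}(y)&\leftarrow\mathrm{Safe}(x),\ \mathrm{Road}(x,y),\ \mathrm{Avoid}(y,\mathrm{Work})\\
\mathrm{Goal}&\leftarrow\mathrm{Safe}(x),\ \mathrm{Road}(x,\mathrm{Work}).
\end{aligned}
$$

The program looks for one route whose junctions can each be avoided. For paths, this device appears in the disjoint-paths programs of Kolaitis and Vardi [1995]. Theorem 2 extends it to arbitrary programs, and our construction can be iterated without doubling the program at each quantifier.

Theorem 1 does not promise faster reasoning, as the effort moves from levels to variables. The rate of exchange is optimal up to a constant factor:

**Proposition 3.** *There is a rule base $\phi$ such that the following holds for all $k\geq2$. If $\ell$ is a ground literal and $\phi'$ with $\mathbf K_0\ell$ defines the same class of relational databases as $\phi$ with $\mathbf K_k(\top\neq\top)$, then some clause of $\phi'$ has at least $k$ variables.*

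### 3.2 Agents That Learn

Schwering's Sudoku agent stores each cell value it finds and then continues, so its total number of splits is not bounded by the level. Call a fact *$k$-learnable* from $D$ if it can be obtained by finitely many steps, each of which adds to the current database $D'$ one fact $\ell$ over the schema with $\phi,D'\Vdash\mathbf K_k\ell$. The schema may include all symbols of $\phi$. This whole loop compiles to unit propagation:

**Corollary 4.** *For every $\phi$, $k$, and symbol $f$ of the schema, the relation "$f(\bar x)=y$ is $k$-learnable" is in $\mathcal S_1$ and is defined by some rule base with a query $\mathbf K_0\,\mathrm{Goal}(\bar x,y)$.*

It matters that only finitely many facts are stored at any time. An *eager* agent starts from $\mathsf{gnd}(\phi)\cup D$ and adds in each round *all* facts known at its level. This amounts to storing universally quantified lemmas, and it puts the universal quantifier inside the recursion. The collapse then fails:

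**Theorem 5.** *There is a rule base for which no one-stratum program defines the class of relational databases on which the eager agent of level 1 reaches an obviously inconsistent setup. Hence no rule base defines this class with a positive query $\mathbf K_k\alpha$.*

## 4 Levels of Possibility

### 4.1 Moves and Strata

A pattern move tests what has *not* been derived. Suppose we add $\forall x\,(\neg\mathrm{Reach}(x)\lor g(x)\neq x)$ to the road example. A pattern move on $g(n)=n$ then marks exactly the junctions not yet derived to be reachable. It thus acts as a closed-world assumption [Reiter, 1978]. Propagation can use these marks, and the next move can test the outcome again.

Each move contributes at most one stratum:

**Theorem 6.** *Let $\sigma$ be a query in which every $\mathbf M_l$ has $l\leq k$, with no restriction on knowledge levels, nesting, or negation. For every rule base, the relation defined by $\sigma$ is in $\mathrm{FO}(\mathcal S_{k+1})$.*

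The proof also shows that without pattern moves, all queries of all levels would lie in $\mathrm{FO}(\mathcal S_1)$. With them, every move can be made to contribute a stratum:

**Theorem 7.** *For every Boolean query in $\mathcal S_{k+1}$, there are a rule base $\phi$ and a conjunction $\psi$ of ground literals such that $\phi$ and $\mathbf M_k\psi$ define this query on relational databases.*

The main difficulty is that the agent chooses its moves freely. It could close the strata in the wrong order or simply assume the goal. We design $\phi$ and $\psi$ so that only one sequence of setups can succeed.

Stratified programs are closed under first-order definitions, so the two theorems determine the expressive power of the logic:

**Corollary 8.** *A class of relational databases is defined by a rule base and a closed query iff it is defined by a stratified program. A query $\mathbf M_k\psi$, with $\psi$ a conjunction of ground literals, always suffices.*

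### 4.2 The Hierarchy

For possibility, the level is a property of the problem:

**Theorem 9.** *There is a fixed schema of three predicates over which the following hold.*

*(i) For every $k\geq0$, some class of relational databases is defined by a rule base and a query $\mathbf M_{k+1}\psi$, with $\psi$ a conjunction of ground literals, but not by any rule base and query whose possibility levels are at most $k$.*

*(ii) Some polynomial-time class of relational databases is defined by no rule base and query.*

The proof uses game trees, which Dahlhaus [1987] and Kolaitis [1991] used to bound the power of stratified programs. See also Grädel and McColm [1996] for hierarchies within stratified Datalog. A single tree of fixed height does not suffice here, since introspective queries can evaluate it. We therefore hide each edge of a graph in a game tree and ask whether the graph has a cycle.

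## 5 Conclusion

When rules may be redesigned but data consist of facts, the two operators of limited belief measure different things. In positive queries, levels of knowledge can be exchanged for variables. Levels of possibility count nested closed-world assumptions, and no choice of rules can replace them in general.

Two questions remain. For Boolean queries on relational databases, Theorems 6 and 7 place possibility level $k$ between $\mathcal S_{k+1}$ and $\mathrm{FO}(\mathcal S_{k+1})$, and we do not know whether the upper bound is attained for $k\geq1$. It is also untested whether the compilation of Theorem 1 makes a Datalog engine a competitive reasoner for limited belief.

## Appendix: Proofs

Appendix A translates between unit propagation and programs. Appendix B proves Theorems 1 and 2, and Appendix C the other results of Section 3. Appendix D proves Theorems 6 and 7, and Appendix E proves Theorem 9.

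## A Basics

### A.1 Setups

Let $F(s)$ be the least set of literals with the following property: whenever $\ell\in c\in\hat s$ and $c\setminus\{\ell\}\subseteq F(s)$, all literals complementary to $\ell$ are in $F(s)$. The *residues* of $s$ are the clauses $c\setminus F(s)$ for $c\in\hat s$.

**Lemma 10.**

*(i) A setup $s$ is obviously inconsistent iff it has an empty residue.*

*(ii) Otherwise all residues are in $\mathsf{UP}(s)$, and every clause of $\mathsf{UP}(s)$ contains a residue.*

*(iii) A clause is in $\mathsf{UP}^+(s)$ iff it is valid or subsumed by a residue.*

*Proof.* By induction on derivations, every $d\in\mathsf{UP}(s)$ satisfies $c\setminus F(s)\subseteq d\subseteq c$ for some $c\in\hat s$. Indeed, if a unit $\{\ell\}$ has this property, then $c\setminus\{\ell\}\subseteq F(s)$, so propagation with $\ell$ deletes only members of $F(s)$.

Suppose $s$ is not obviously inconsistent. Let $F'\subseteq F(s)$ be the set of literals complementary to units of $\mathsf{UP}(s)$. For $c\in\hat s$, the clause $c\setminus F'$ is in $\mathsf{UP}(s)$ and hence is non-empty. If $c\setminus\{\ell\}\subseteq F'$, this clause is $\{\ell\}$. So $F'$ has the defining property of $F(s)$, and $F'=F(s)$.

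This proves (i) and (ii), and (iii) follows from them. ∎

In case (ii), the definition of $\mathsf{UP}^-(s)$ therefore gives the same set when $\mathsf{UP}(s)$ is replaced by the set of residues.

**Lemma 11.** *Let $\Sigma\neq\emptyset$ contain the function symbols of $s_0$ and $\alpha$. In Rule 3, the terms may be restricted to $\Sigma$. In Rule 4, "$k$ moves" may be replaced by "at most $k$ moves over $\Sigma$".*

*Proof.* Let $s$ be a setup over $\Sigma$, and let $u$ be a set of facts with symbols outside $\Sigma$. If $u$ contains a complementary pair, $s\cup u$ is obviously inconsistent. Otherwise the residues of $s\cup u$ are those of $s$ and the facts in $u$. Then $u$ affects neither notion of inconsistency, nor the truth of $\alpha$, nor the facts added by a move over $\Sigma$.

So moves outside $\Sigma$ can be deleted from a successful sequence. A short successful sequence can be padded with single moves on new symbols.

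In a successful splitting strategy, skip each split outside $\Sigma$ and continue as if its answer were $\top$. Spend the unused splits at the end on arbitrary terms over $\Sigma$. This is harmless, because obvious inconsistency and $s_0,s'\Vdash\alpha$ are both monotone in $s'$. ∎

### A.2 Programs

Fix $\phi$ and a finite non-empty $\Sigma$ containing the schema and the symbols of $\phi$ and the query. Let $r\geq1$ bound their arities. We represent a ground literal over $\Sigma$ by $r+3$ names:

- one for its sign;
- one for its function symbol, or for the absence of one;
- $r$ for its arguments or its left-hand name, padded with $\top$;
- one for its right-hand side.

Being a literal or a fact, and likewise validity, identity, subsumption, complementarity, and isomorphism, are then Boolean combinations of equalities of polynomial size. We allow $\land$ and $\lor$ in rule bodies, since they can be removed with one new predicate per subformula.

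**Lemma 12.** *Let $v(\bar p)$ be a set of facts over $\Sigma$, depending on $D$ and on names $\bar p$, such that the relation $\ell\in v(\bar p)$ is in $\mathcal S_j$. Put $s(\bar p)=\mathsf{gnd}(\phi)\cup D\cup v(\bar p)$.*

*(i) The relations "$s(\bar p)$ is obviously inconsistent" and, for each $m$, "$\{\ell_1,\dots,\ell_m\}\in\mathsf{UP}^+(s(\bar p))$" are in $\mathcal S_j$. The additional rules can be written in polynomial time, and have $|\bar p|+O(1)$ variables for fixed $\phi,\Sigma,m$.*

*(ii) The relation "$s(\bar p)$ is potentially inconsistent" is in $\mathrm{FO}(\mathcal S_j)$.*

*Proof.* Add rules that make $\mathrm{Unit}(\bar p,\ell)$ true when $\ell$ is valid, in $D$, or in $v(\bar p)$. For each clause $c$ of $\phi$ and each $\ell\in c$, add

$$\mathrm{Unit}(\bar p,\ell)\leftarrow\bigwedge_{\ell'\in c}\big(\mathrm F(\bar p,\ell')\lor \ell'\text{ is identical to }\ell\big).$$

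Finally add

$$\mathrm F(\bar p,\ell')\leftarrow\mathrm{Unit}(\bar p,\ell),\ \ell'\text{ is complementary to }\ell.$$

These rules define $F(s(\bar p))$ within stratum $j$.

By Lemma 10, obvious inconsistency says that some clause of $\hat s(\bar p)$ lies in $F(s(\bar p))$. Membership of $d$ in $\mathsf{UP}^+$ says that $d$ is valid, or that in some clause of $\hat s(\bar p)$ every literal is in $F(s(\bar p))$ or subsumes a literal of $d$. Apart from the validity test, each condition takes one rule per clause of $\phi$ and one for each of the three other sources of clauses. This gives (i).

Residues have bounded length, so a non-empty residue can be represented by a tuple of literals. Being a residue is first-order in $F$, $v$, and $D$. By the remark after Lemma 10, so is membership in $\mathsf{UP}^-$ when no residue is empty. This gives (ii). ∎

For a one-stratum program $\Pi$, let $\phi_\Pi$ be the rule base that reads each rule as a clause, with new function symbols for the intensional predicates.

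**Lemma 13.** *For intensional $R$, we have $\phi_\Pi,D\Vdash\mathbf K_0R(\bar n)$ iff $\Pi$ derives $R(\bar n)$ from $D$ or $D$ contains a complementary pair.*

*Proof.* A complementary pair makes the setup obviously inconsistent, so suppose there is none. Let $F^*$ consist of the literals complementary to a valid literal, a fact of $D$, or a derived atom.

No head of a rule instance is in $F^*$, and the negation of a body literal is in $F^*$ iff that body literal is true. Hence $F^*$ has the defining property of $F(s)$ for $s=\mathsf{gnd}(\phi_\Pi)\cup D$. Induction on derivations gives $F^*\subseteq F(s)$, so the two sets are equal.

Thus no residue is empty, and $\{R(\bar n)\}$ is a residue iff $R(\bar n)$ is derived. No other non-empty clause subsumes $R(\bar n)$, so Lemma 10 gives the claim. ∎

## B The Collapse

A program *carries* the distinct variables $\bar x$ if the arguments of every intensional atom in it begin with $\bar x$. Any program can be made to carry the arguments of its goal $R$. To do so, prefix new variables $\bar x$ to all intensional atoms and add $R'(\bar x)\leftarrow R(\bar x,\bar x)$.

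**Lemma 14.** *Let $\Pi$ be a one-stratum program that carries $\bar x,y$ and has the goal $R(\bar x,y)$. Then some one-stratum program $\Pi'$ carries $\bar x$ and defines $\forall y\,R(\bar x,y)$. It has six new rules of size $O(|\bar x|+1)$. Each old rule gains one variable, one argument per intensional atom, and at most two atoms for each variable or name in it.*

*Proof.* Let $0,1$ be distinct names and $b$ a new variable. Modify every rule $\rho$ of $\Pi$ as follows:

- append $b$ to the arguments of each intensional atom;
- add $\mathrm{Ok}(\bar x,y,z,b)$ to the body for each variable or name $z$ of $\rho$;
- add $\mathrm{Far}(\bar x,y,z,b)$ for each such $z$ that is a name, belongs to $\bar x$, or occurs in a database atom of $\rho$.

Then add the rules

$$
\begin{aligned}
\mathrm{Ok}(\bar x,y,z,0)&\leftarrow & \mathrm{Far}(\bar x,y,z,0)&\leftarrow\\
\mathrm{Ok}(\bar x,y,y,1)&\leftarrow & \mathrm{Far}(\bar x,y,z,1)&\leftarrow z\neq y\\
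\mathrm{Ok}(\bar x,y,z,1)&\leftarrow R(\bar x,z,0)\qquad & R'(\bar x)&\leftarrow R(\bar x,y,1).
\end{aligned}
$$

Fix $D$ and values $\bar a$ for $\bar x$. For $b=0$ the added atoms are always true, so $\Pi'$ derives $R(\bar a,n,0)$ iff $\Pi$ derives $R(\bar a,n)$. The values of $\bar x,y$ are constant throughout a derivation in $\Pi$. Consequently, $\Pi'$ derives $R'(\bar a)$ iff for some name $u$ there is a derivation $\Delta$ of $R(\bar a,u)$ in $\Pi$ such that:

(a) $\Pi$ derives $R(\bar a,n)$ for every name $n\neq u$ that occurs in $\Delta$;

(b) $u$ is not in $\bar a$, is not written in any rule used by $\Delta$, and is not in any database fact used by $\Delta$.

Suppose $R(\bar a,n)$ holds for all $n$. Since $D$ is finite, there is a name $u$ outside $\bar a$, $\Pi$, and $D$. Every derivation of $R(\bar a,u)$ then satisfies (a) and (b).

Conversely, let $u$ and $\Delta$ satisfy (a) and (b), and let $n$ be any name. If $n$ occurs in $\Delta$, then $R(\bar a,n)$ holds, by $\Delta$ itself or by (a). Otherwise exchange $u$ and $n$ throughout $\Delta$. This preserves equalities and inequalities. By (b), it fixes $\bar a$, the names written in the rules used, and the database facts used. The result is a derivation of $R(\bar a,n)$. ∎

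*Proof of Theorem 2.* Make a program for $R$ carry the arguments of its goal, and apply Lemma 14. ∎

*Proof of Theorem 1.* Represent a primitive term $t_i$ over $\Sigma$ by $r+1$ variables. Put $\bar p=(t_1,y_1,\dots,t_k,y_k)$, and let $v(\bar p)$ be the set of facts among $t_1=y_1,\dots,t_k=y_k$. By Lemma 11, $\mathbf K_k\alpha$ holds iff

$$
\exists t_1\forall y_1\cdots\exists t_k\forall y_k\Big(\bigwedge_i t_i\text{ is primitive}\ \land\ \big(s(\bar p)\text{ is obviously inconsistent}\ \lor\ \alpha^{\bar p}\big)\Big).\tag{1}
$$

Here $\alpha^{\bar p}$ arises from $\alpha$ by unfolding Rule 2, replacing each clause $d$ with "$d\in\mathsf{UP}^+(s(\bar p))$", and replacing each nested modality with its own translation. The latter does not depend on $\bar p$, since nested modalities start again from $s_0$.

The query is positive. By Lemma 12, (1) is therefore built from relations in $\mathcal S_1$ using only $\land,\lor,\exists,\forall$. It has polynomial size.

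Put (1) in prenex form, and write a one-stratum program for the matrix that carries all the variables, with the free ones first and the others in prefix order. Eliminate the quantifiers from the inside out. An existential quantifier takes one rule $R'(\bar x)\leftarrow R(\bar x,y)$, and a universal quantifier takes Lemma 14.

If there are $q$ quantifiers, then the number of rules, the arities, and the number of variables and names per rule each grow by $O(q)$. Each step adds to a rule at most twice as many atoms as it has variables and names. The final program $\Pi$ is thus obtained in polynomial time. For fixed $\phi$, $\alpha$, and schema we have $q=O(k+1)$, so all rules have $O(k+1)$ variables.

Take $\phi^*=\phi_\Pi$. If $D$ contains a complementary pair, both sides of the claimed equivalence are true. Otherwise it follows from Lemma 13. ∎

## C Variables and Learning

We write clauses as implications and omit their universal quantifiers.

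### C.1 Variables

*Proof of Proposition 3.* Let $\phi$ consist of

$$
\begin{aligned}
\mathrm{Pigeon}(x)\land\mathrm{First}(h)&\supset\mathrm{Waits}(x,h),\\
\mathrm{Waits}(x,h)\land\mathrm{Next}(h,h')&\supset\mathrm{occ}(h)=x\lor\mathrm{Waits}(x,h'),\\
\mathrm{Last}(h)&\supset\neg\mathrm{Waits}(x,h).
\end{aligned}
$$

Let $D_m$ describe a list $h_0,\dots,h_k$ and pigeons $p_1,\dots,p_m$. All these names are distinct, differ from $\top$, and do not occur in $\phi'$ or $\ell$.

On $D_{k+1}$, split $\mathrm{occ}(h_0),\dots,\mathrm{occ}(h_{k-1})$. Some pigeon is not among the values, and propagation along the list gives the empty clause. On $D_k$ there is a model, in which $\mathrm{occ}(h_{i-1})=p_i$ and $p_i$ waits exactly at $h_0,\dots,h_{i-1}$. So $\mathbf K_k(\top\neq\top)$ holds on $D_{k+1}$ and, by soundness, fails on $D_k$.

Suppose that all clauses of $\phi'$ have fewer than $k$ variables, and put $s_m=\mathsf{gnd}(\phi')\cup D_m$. Consider a propagation step in $s_{k+1}$ that deletes a literal. The unit shares its left-hand side with that literal, so it contributes at most one further pigeon. The other premise mentions at most $k-1$ pigeons, unless it is a valid literal, in which case the two premises together mention at most two names. Either way, some pigeon is absent from both premises.

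We claim that every $c\in\mathsf{UP}(s_{k+1})$ that avoids $p_{k+1}$ is in $\mathsf{UP}(s_k)$. We use induction on derivation depth, and the base case is immediate. For the step, exchange $p_{k+1}$ with a pigeon absent from both premises. This is a symmetry of $s_{k+1}$ that fixes $c$. It gives premises of the same depth that avoid $p_{k+1}$, and the claim follows.

Now $\ell\in\mathsf{UP}^+(s_{k+1})$, so some clause of $\mathsf{UP}(s_{k+1})$ subsumes $\ell$. That clause mentions at most $k$ pigeons, and by symmetry we may assume it avoids $p_{k+1}$. Hence $\phi',D_k\Vdash\mathbf K_0\ell$, a contradiction. ∎

### C.2 Learning

*Proof of Corollary 4.* For each $f$ in the schema, Theorem 1 gives a one-stratum program with goal $R_f(\bar x,y)$ for $\mathbf K_k\,f(\bar x)=y$. Take the disjoint union of these programs. Replace each database atom $f(\bar z)=z$ by $L_f(\bar z,z)$, and add

$$L_f(\bar x,y)\leftarrow f(\bar x)=y,\qquad L_f(\bar x,y)\leftarrow R_f(\bar x,y).$$

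Every learnable fact is derived, by induction on the number of learning steps. Conversely, a derivation of $R_f(\bar n,n)$ uses finitely many earlier $L$-atoms. By induction their facts are learnable, and by monotonicity they can all be learnt in one run. After that run, $f(\bar n)=n$ is known at level $k$.

Lemma 13 gives the rule base, since all facts over the schema are learnable when $D$ contains a complementary pair. ∎

*Proof of Theorem 5.* The rule base describes a shell game. Here $\mathrm{Out}(i,y)$ says that $y$ is not a position at stage $i$, and $\mathrm{pre}(x,y)$ is the position that shuffle $x$ takes to $y$.

$$
\begin{aligned}
\mathrm{First}(z)\land y\neq z&\supset\mathrm{Miss}(y,z)\\
\mathrm{Miss}(y,z)\land\mathrm{Next}(z,z')\land y\neq z'&\supset\mathrm{Miss}(y,z')\\
\mathrm{Miss}(y,z)\land\mathrm{Last}(z)\land\mathrm{Start}(i)&\supset\mathrm{Out}(i,y)\\
\mathrm{Step}(i,x,i')\land\mathrm{pre}(x,y)=y'\land\mathrm{Out}(i,y')&\supset\mathrm{Out}(i',y)\\
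\mathrm{Step}(i,x,i')\land\mathrm{pre}(x,y)=y'\land\mathrm{Map}(x,y',z)\land z\neq y&\supset\mathrm{Out}(i',y)\\
\mathrm{End}(i)\land\mathrm{ball}=y&\supset\neg\mathrm{Out}(i,y)\\
\mathrm{ball}=y&\supset\neg\mathrm{Empty}(y)
\end{aligned}
$$

Let $\Pi$ be a one-stratum program with fewer than $d$ variables per rule, where $d\geq2$. We build two databases on names outside $\Pi$ and distinct from $\top$. Both have stages $0,\dots,d$, with $\mathrm{Start}(0)$ and $\mathrm{End}(d)$, and positions $(i,a)$ for $0\leq i\leq d$ and $1\leq a\leq d$. Both list $(0,1),\dots,(0,d)$ by First, Next, and Last.

- $D$ has one shuffle $x_i$ for each $i\geq1$. Its further facts are $\mathrm{Step}(i-1,x_i,i)$, $\mathrm{Map}(x_i,(i-1,a),(i,a))$, and $\mathrm{Empty}((d,a))$ for all $a$.
- $D'$ has a shuffle $x_{i,\pi}$ for each $i\geq1$ and each permutation $\pi$ of $\{1,\dots,d\}$. Its further facts are $\mathrm{Step}(i-1,x_{i,\pi},i)$, $\mathrm{Map}(x_{i,\pi},(i-1,a),(i,\pi(a)))$ for all $a$, and $\mathrm{Empty}((d,a))$ for $a\neq1$.

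*The agent separates $D$ from $D'$.* On $D$ it obtains $\mathrm{Out}(i,y)$ for all names $y$ that are not positions of stage $i$. For $i=0$ this is unit propagation. For the step, it splits $\mathrm{pre}(x_i,y)$. If the value is a position of stage $i-1$, the fifth clause applies, and otherwise the fourth. Finally, splitting $\mathrm{ball}$ gives the empty clause in every case. All facts are then known, so the next setup is obviously inconsistent.

On $D'$ the rules have a model. Interpret the database predicates as given, and let Miss be the least relation satisfying the first two clauses. Make $\mathrm{Out}(i,y)$ false exactly when $y$ is a position of stage $i$. Let $\mathrm{pre}$ invert the shuffles, and put $\mathrm{ball}=(d,1)$. By soundness, the agent never reaches an obviously inconsistent setup.

*The program does not.* Let $\rho_0=\mathrm{id},\rho_1,\dots,\rho_d$ be permutations. They determine an injection $h$ on names with

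$$h((i,a))=(i,\rho_i(a)),\qquad h(x_i)=x_{i,\rho_i\rho_{i-1}^{-1}}.$$

It fixes the stages, $\top$, and the names of $\Pi$. It sends the remaining names outside $D'$, in a way that does not depend on the $\rho_i$. Call $\{(i,a)\mid 0\leq i\leq d\}$ *line* $a$, and call line $\rho_d^{-1}(1)$ *exposed*. Every fact of $D$ that avoids the exposed line is mapped into $D'$.

We claim that if $\Pi$ derives $R(\bar n)$ from $D$, then it derives $R(h(\bar n))$ from $D'$ for every such $h$ whose exposed line $a$ avoids $\bar n$. We use induction on the derivation. Its last rule instance avoids some line $a'$ and some shuffle $x_i$. For all $j\geq i$, replace $\rho_j$ by $\rho_j\circ(a\ a')$, where $(a\ a)$ is the identity. This changes $h$ only on $x_i$ and on lines $a$ and $a'$, and hence not on $\bar n$. The exposed line is now $a'$, which the whole instance avoids. Its database atoms, equalities, and inequalities are preserved, and its intensional body atoms are preserved by induction. This proves the claim.

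So if $\Pi$ accepts $D$, it accepts $D'$. The last statement of the theorem follows from Theorem 1. ∎

## D Strata

### D.1 From Queries to Programs

*Proof of Theorem 6.* We show by induction on nesting that every modal subformula defines a relation in $\mathrm{FO}(\mathcal S_{k+1})$. For a knowledge operator we use (1), where the translations of nested modalities may now be negated.

Consider $\mathbf M_l\alpha$ with $l\leq k$. By Lemma 11, it suffices to consider $m\leq l$ moves over $\Sigma$. Fix $m$ and the kind of each move, and let $\bar p$ represent the chosen facts $\ell_1,\dots,\ell_m$. Let $v_i(\bar p)$ be the set of facts added by the first $i$ moves.

We claim that $v_i$ is in $\mathcal S_{i+1}$. This is clear for $v_0=\emptyset$, and a single move needs no new stratum. For a pattern move, $\ell\in v_{i+1}(\bar p)$ holds iff $\ell\in v_i(\bar p)$ or

$$\ell\text{ is isomorphic to }\ell_{i+1}\quad\text{and}\quad\neg\ell\notin\mathsf{UP}^+(\mathsf{gnd}(\phi)\cup D\cup v_i(\bar p)).$$

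By Lemma 12(i), this negates a relation in $\mathcal S_{i+1}$, so $v_{i+1}$ is in $\mathcal S_{i+2}$.

Apply Lemma 12 to $v_m$. Both the consistency test and $\alpha^{\bar p}$ are then in $\mathrm{FO}(\mathcal S_{k+1})$. Quantify existentially over the facts $\bar p$, and take the finite disjunction over $m$ and the kinds of moves.

Outside modalities, a query is a first-order combination of modal subformulas and equalities between variables and names. This completes the proof. ∎

### D.2 From Programs to Queries

*Proof of Theorem 7.* Let $\Pi$ have $k+1$ strata, with a nullary predicate Goal in the last one.

*Preparing the program.* On relational databases we may assume that database atoms occur only in *copy rules* $E_f(\bar x)\leftarrow f(\bar x)=\top$ of stratum 1. We make three additions, none of which affects Goal.

- For $1\leq i\leq k$, stratum $i$ gets a nullary predicate $Z_i$ with no rules.
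- For $2\leq i\leq k$, stratum $i$ gets a nullary predicate $W_i$ with the rule $W_i\leftarrow\neg Z_{i-1}$.
- Every predicate $R$ of stratum $k+1$ gets the rule $R(\bar x)\leftarrow\mathrm{Goal}$.

The last addition is in the spirit of the saturation technique of Eiter and Gottlob [1995]. It will let the final setup pass the consistency test.

*Coding atoms.* Let $r\geq1$ bound the arities in $\Pi$. For each stratum $i$, take a new function symbol $g_i$ of arity $r+1$. The *defaults* of stratum $i$ are the facts

$$g_i(c,n_1,\dots,n_r)=c\qquad\text{with }c,n_1,\dots,n_r\text{ pairwise distinct.}$$

They form one isomorphism class, and distinct defaults have distinct left-hand sides.

For each intensional $R$ of arity $a$ and each map $\pi:\{1,\dots,a\}\to\{1,\dots,r\}$, reserve $r+1$ names as the *tags* of $(R,\pi)$. No name is reserved twice. If $R$ is in stratum $i$ and $c$ is a tag of $(R,\pi)$, we call the default above a *code* of the atom $R(n_{\pi(1)},\dots,n_{\pi(a)})$.

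A default codes at most one atom. Every ground intensional atom has a code, because one of the $r+1$ tags avoids $n_1,\dots,n_r$. A code will be true when its atom is *false*.

*The rule base.* Take a ground instance $H\leftarrow B_1,\dots,B_p,\neg C_1,\dots,\neg C_q$ of a non-copy rule whose equalities and inequalities are true. For every choice of codes $\delta$ of its atoms, we want the clause

$$\delta_{B_1}\lor\dots\lor\delta_{B_p}\lor\neg\delta_{C_1}\lor\dots\lor\neg\delta_{C_q}\lor\neg\delta_H.\tag{2}$$

For copy rules, we want the clauses $f(\bar n)\neq\top\lor\neg\delta_{E_f(\bar n)}$.

One quantified clause for each rule and each choice of tags achieves this. Give every intensional atom $R(\bar z)$ its own variables $y_1,\dots,y_r$, and write its code as $g_i(c,\bar y)=c$. Its side conditions are that $c,\bar y$ are pairwise distinct and that $z_h=y_{\pi(h)}$ for all $h$. Add as disjuncts the negations of these conditions and of the rule's equalities and inequalities. Every instance then either contains a valid literal or propagates to a wanted clause, and every wanted clause arises in this way. This defines $\phi$.

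Choose a code $\gamma$ of Goal and two distinct codes $\zeta_i,\zeta_i'$ of each $Z_i$. Put

$$\psi=\neg\gamma\land\bigwedge_{i=1}^k(\zeta_i\land\zeta_i').$$

Fix a relational database $D$, and let $s_0=\mathsf{gnd}(\phi)\cup D$.

*The moves are forced.* Consider $k$ moves that establish $\mathbf M_k\psi$. None of the setups along the way is obviously inconsistent. Codes of $Z_i$ occur in $s_0$ only negated, so both $\zeta_i$ and $\zeta_i'$ must have been added by moves. A move concerns one function symbol, and there are only $k$ moves. Hence there is exactly one move on each of $g_1,\dots,g_k$, and it is the pattern move on the defaults.

Suppose the move on $g_i$ precedes the move on $g_{i-1}$, and let $\omega$ be a code of $W_i$. Just before the move on $g_i$, the left-hand side of $\omega$ occurs only in clauses for $W_i\leftarrow\neg Z_{i-1}$. Each of them has a literal $g_{i-1}(c,\bar n)\neq c$, where $c$ is a tag of $Z_{i-1}$. The complement of that literal occurs nowhere yet, so the literal remains in the residue. By Lemma 10, $\neg\omega$ is not in $\mathsf{UP}^+$, and the move adds $\omega$. The final setup then yields $\omega$, $\zeta_{i-1}$, and $\neg\zeta_{i-1}\lor\neg\omega$, which is a contradiction.

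So the only candidate is the sequence of pattern moves on the defaults of strata $1,\dots,k$, in this order. Let $s_1,\dots,s_k$ be the setups it produces.

*The moves evaluate $\Pi$.* Call an atom true if $\Pi$ derives it from $D$. Let $w$ be a world that gives the value $\top$ to a term over the schema exactly when $D$ does, and that falsifies a default exactly when it codes a true atom. Then $w$ satisfies $s_0$. We show for $0\leq i\leq k$:

(a) $w$ satisfies $s_i$, and $s_i$ contains every default of a stratum $\leq i$ that holds in $w$;

(b) $\neg\delta\in\mathsf{UP}(s_i)$ for every code $\delta$ of a true atom of a stratum $\leq i+1$.

Statement (a) is clear for $i=0$. Given (a), we prove (b) by induction on the derivation of the atom. Take the clause (2) for its last rule instance. The literals $\delta_{B_h}$ are deleted by the induction hypothesis, and the literals $\neg\delta_{C_h}$ are deleted by (a). The result is not empty because $w$ satisfies $s_i$, so it is $\neg\delta_H$. For a copy rule, the fact in $D$ does the deleting.

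Given (a) and (b) for $i<k$, the next move omits every default that fails in $w$. By soundness, it adds all other defaults of stratum $i+1$. This gives (a) for $i+1$.

*The outcome.* If Goal is false, $w$ satisfies $s_k$ and $\gamma$. Then $\neg\gamma\notin\mathsf{UP}^+(s_k)$, and $\mathbf M_k\psi$ fails.

Suppose Goal is true. Then $s_0,s_k\Vdash\psi$ by (a) and (b). All atoms of stratum $k+1$ are true, so for every code $\delta$, whichever of $\delta$ and $\neg\delta$ holds in $w$ is a unit of $\mathsf{UP}(s_k)$.

It follows that every clause of $s_k$ contains a unit of $\mathsf{UP}(s_k)$. This is clear for clauses with a valid literal, and it holds for (2) because $w$ satisfies it. For a copy clause, either $\neg\delta$ is a unit, or $\delta$ is a unit and propagates to $f(\bar n)\neq\top$.

Such a literal holds in $w$ and so is never deleted. Hence $\mathsf{UP}^-(s_k)$ contains only unit clauses. They all hold in $w$, so $s_k$ is not potentially inconsistent, and $\mathbf M_k\psi$ holds. ∎

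## E Strictness

### E.1 The Databases

Fix $k\geq0$ and $m\geq1$. We define trees of two *types*, A and B. A tree of height 0 is a single node, which is marked for type A and unmarked for type B. The root of a tree of height $e+1$ has $m$ subtrees of height $e$ and type A. If the tree has type A, its root also has one subtree of height $e$ and type B. The height and type of a node are those of its subtree.

Let $\Gamma$ be a finite loop-free directed graph with at least $6m$ vertices and with in- and out-degrees at most 1. The database $D(\Gamma)$ has a separate tree of height $k$ for each ordered pair $(a,b)$ of distinct vertices. This tree has type B if $(a,b)$ is an edge, and type A otherwise. Its root $x$ is recorded by $\mathrm{Link}(a,b,x)$, and we call $a,b$ the *endpoints* of $x$. The trees themselves are described by Child and Mark.

Consider the following program, where $1\leq e\leq k$:

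$$
\begin{aligned}
A_0(x)&\leftarrow\mathrm{Mark}(x)\\
A_e(x)&\leftarrow\mathrm{Child}(x,y),\ \neg A_{e-1}(y)\\
T(a,b)&\leftarrow\mathrm{Link}(a,b,x),\ \neg A_k(x)\\
T(a,c)&\leftarrow T(a,b),\ T(b,c)\\
\mathrm{Goal}&\leftarrow T(a,a).
\end{aligned}\tag{3}
$$

It has $k+2$ strata and does not depend on $m$. A node of height $e$ satisfies $A_e$ iff it has type A. So the program accepts $D(\Gamma)$ iff $\Gamma$ has a cycle.

### E.2 Preservation

Let $\Pi$ have $k+1$ strata and at most $m$ variables per rule. Let $C$ be a finite set of names containing $\top$ and the names of $\Pi$. We choose all vertices and nodes outside $C$, and call the remaining names outside $C$ *idle*.

A set of names is *closed* if it contains the parent of each of its non-root nodes and the endpoints of each of its roots. For $1\leq i\leq k+1$, an *$i$-map* from $D(\Gamma)$ to $D(\Gamma')$ is an injection $h$ on a finite closed set such that:

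1. $h$ fixes members of $C$, maps idle names to idle names, vertices to vertices, and nodes to nodes of the same height, and commutes with taking parents and endpoints;
2. $h$ preserves the types of nodes of height below $i-1$, and maps nodes of type A and height $i-1$ to nodes of type A;
3. if $i=k+1$, then $h$ maps pairs of vertices that are not edges to pairs that are not edges.

For $i\geq2$, the inverse of an $i$-map is an $(i-1)$-map.

**Lemma 15.** *Let $h$ be an $i$-map defined on $\bar n$, and let $R$ be in a stratum $\leq i$. If $\Pi$ derives $R(\bar n)$ from $D(\Gamma)$, then it derives $R(h(\bar n))$ from $D(\Gamma')$.*

*Proof.* We use induction on $i$, for all pairs of graphs, and subinduction on the derivation. Let $X$ be the closure of the names in the last rule instance. It contains at most $2m$ vertices and at most $m$ children of any node.

Restrict $h$ to the closure of $\bar n$. We extend it to an $i$-map on $X$ one element at a time, treating vertices before roots and parents before children.

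- Members of $C$ are fixed, and idle names go to unused idle names.
- A vertex goes to a vertex that is neither equal nor adjacent to a previous image. At most $3(2m-1)<6m$ vertices are excluded.
- A root with endpoints $a,b$ goes to the root with endpoints $h(a),h(b)$. Condition 2 constrains roots only if $i=k+1$, and then it follows from Condition 3.
- A non-root node that has type A or height at least $i-1$ goes to an unused child of type A of the image of its parent. At most $m-1$ of these children are in use.
- Any other non-root node has type B and height below $i-1$. Its parent has type A and height at most $i-1$, so the image of the parent has type A and has a child of type B. That child is unused, because types at its height are preserved and no node has two children of type B. We map the node to it.

The extension preserves equalities, inequalities, and all database facts on $X$. For Mark, note that leaves of type A keep their type for every $i\geq1$. Positive intensional body atoms are preserved by subinduction.

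Finally, let $\neg R'(\bar n')$ be in the body, so that $R'$ is in a stratum below $i$. If $R'(h(\bar n'))$ were derived from $D(\Gamma')$, then the induction hypothesis for the inverse map would derive $R'(\bar n')$ from $D(\Gamma)$, which is impossible. Hence the image of the rule instance has a true body. ∎

### E.3 The Separation

*Proof of Theorem 9.* (i) By Theorem 7, the class accepted by (3) is defined with a query $\mathbf M_{k+1}\psi$. Suppose it is also defined with possibility levels at most $k$. By Theorem 6, it is then defined by a first-order sentence $\theta$ over the predicates of a program $\Pi$ with $k+1$ strata. Let $q$ be the quantifier rank of $\theta$. Choose $m$ and $C$ as above, with the names of $\theta$ included in $C$.

Let $\Gamma$ be a directed path, and let $\Gamma'$ be the disjoint union of a directed path and a directed cycle. If all three are long enough, Duplicator wins the $2q$-round Ehrenfeucht–Fraïssé game on $\Gamma$ and $\Gamma'$. This is the standard locality argument that acyclicity is not first-order [Libkin, 2004].

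We transfer her strategy to a $q$-round game on the two structures whose universe is the set of names and whose relations are computed by $\Pi$ from $D(\Gamma)$ and $D(\Gamma')$.

- She answers a member of $C$ by itself, and an idle name according to a fixed bijection between the idle names.
- She answers a vertex by one round of the graph game.
- For a node in the tree of $(a,b)$, she plays two rounds to obtain $(a',b')$. The two trees have the same type, and she answers with the corresponding node.

The resulting correspondence extends to all trees between the matched vertices. This extension and its inverse are both $(k+1)$-maps, so by Lemma 15 it is a partial isomorphism. Thus $\theta$ has the same value on $D(\Gamma)$ and $D(\Gamma')$. But (3) accepts only the second, a contradiction.

(ii) In any relational database, assign types bottom-up on the well-founded part of Child. A leaf has type A iff it is marked, and an inner node has type A iff it has a child of type B. Ask whether the pairs linked to nodes of type B form a graph with a cycle. This takes polynomial time, and it agrees with (3) on $D(\Gamma)$ for all $k$ and $m$. By the argument for (i), no query with possibility levels at most $k$ defines it, whatever $k$ is. ∎

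## References

[Apt et al., 1988] K. Apt, H. Blair, and A. Walker. Towards a theory of declarative knowledge. In *Foundations of Deductive Databases and Logic Programming*, 1988.

[Bailleux, 2011] O. Bailleux. On the expressive power of unit resolution. arXiv:1106.3498, 2011.

[Chen et al., 2018] Y. Chen, A. Saffidine, and C. Schwering. The complexity of limited belief reasoning: the quantifier-free case. In *Proc. IJCAI*, 2018. arXiv:1805.02912.

[Dahlhaus, 1987] E. Dahlhaus. Skolem normal forms concerning the least fixpoint. In *Computation Theory and Logic*, LNCS 270, 1987.

[Eiter and Gottlob, 1995] T. Eiter and G. Gottlob. On the computational cost of disjunctive logic programming: propositional case. *Annals of Mathematics and Artificial Intelligence*, 15, 1995.

[Grädel and McColm, 1996] E. Grädel and G. McColm. Hierarchies in transitive closure logic, stratified Datalog and infinitary logic. *Annals of Pure and Applied Logic*, 77, 1996.

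[Gwynne and Kullmann, 2013] M. Gwynne and O. Kullmann. Trading inference effort versus size in CNF knowledge compilation. arXiv:1310.5746, 2013.

[Kolaitis, 1991] P. Kolaitis. The expressive power of stratified logic programs. *Information and Computation*, 90, 1991.

[Kolaitis and Vardi, 1995] P. Kolaitis and M. Vardi. On the expressive power of Datalog: tools and a case study. *Journal of Computer and System Sciences*, 51, 1995.

[Lakemeyer and Levesque, 2019] G. Lakemeyer and H. Levesque. A tractable, expressive, and eventually complete first-order logic of limited belief. In *Proc. IJCAI*, 2019.

[Lakemeyer and Levesque, 2026] G. Lakemeyer and H. Levesque. A logic of limited belief with introspection based on possible worlds. In *Proc. KR*, 2026.

[Libkin, 2004] L. Libkin. *Elements of Finite Model Theory*. Springer, 2004.

[Liu, Lakemeyer, and Levesque, 2004] Y. Liu, G. Lakemeyer, and H. Levesque. A logic of limited belief for reasoning with disjunctive information. In *Proc. KR*, 2004.

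[Reiter, 1978] R. Reiter. On closed world data bases. In *Logic and Data Bases*, 1978.

[Schwering, 2017] C. Schwering. A reasoning system for a first-order logic of limited belief. In *Proc. IJCAI*, 2017. Extended version: arXiv:1705.01817.
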